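\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Highest Order of Approximation by Steklov Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the Steklov neural network operators $F_n^r$ can approximate a non-constant continuous function, for sigmoidal functions with rapidly decreasing tails. Along the full sequence, the order is at best $n^{-3}$, and at best $n^{-2}$ if $r\neq 2$. Along subsequences, each sigmoidal function has an exact order $n^{-\kappa}$. No non-constant function exceeds it, and the typical continuous function attains it up to an arbitrarily slowly growing factor. The largest possible exponent $\kappa_r$ is finite for every $r$, but it grows doubly exponentially: $\log\kappa_r\sim C_*\theta^r$, with explicit constants $C_*\approx 0.845$ and $\theta\approx 1.166$.
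\end{abstract}
\maketitle

\section{Introduction}

A generalized sampling series rebuilds a function from its values at the nodes $k/n$ (see \cite{BS}), and its Kantorovich version uses local averages instead (see \cite{BBSV}). To reach a high order of approximation, Costarelli \cite{C1} replaced these averages by the Steklov means of Popov and Sendov \cite{PS},
\[
f_{r,1/n}(x):=n^r\int_0^{1/n}\!\!\cdots\int_0^{1/n}\sum_{m=1}^r(-1)^{m-1}\binom rm f\Big(x+\frac mr(t_1+\cdots+t_r)\Big)\,dt_1\cdots dt_r .
\]

Neural network (NN) operators are the counterparts of these series on a compact interval, with a kernel $\phi_\sigma$ generated by a sigmoidal function $\sigma$ (see \cite{CS1,CS2}). Karaman, Turgay and Acar \cite{KTA} introduced the Steklov NN operators
\begin{equation}\label{op}
F_n^r(f;x):=\frac{\sum_{k\in J_n}f_{r,1/n}(k/n)\,\phi_\sigma(nx-k)}{\sum_{k\in J_n}\phi_\sigma(nx-k)},\qquad x\in[a,b],
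\end{equation}
where $J_n:=\{\lceil na\rceil,\dots,\lfloor nb\rfloor-r\}$. They studied convergence and gave an estimate in terms of the modulus of continuity $\omega(f;1/n)$. Such an estimate yields at most the order $n^{-1}$, whatever the value of $r$.

For other NN operators, Voronovskaja formulas and higher orders are studied in \cite{CV2,CC}, and saturation and inverse theorems in \cite{CV1,C2}. On the real line, the order of sampling-type operators is governed by the Strang--Fix conditions together with a compatibility condition between the kernel and the samples (see \cite{SF,KS}). A converse inequality involving two values of the index is proved in \cite{AD}. These works concern smooth functions, or errors that are small for several related indices.

In this paper we ask what the parameter $r$ gains when neither restriction is made. How small can
\[
E_n(f):=\|F_n^rf-f\|_{C[a,b]}
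\]
be for infinitely many $n$, if $f$ is not constant?

We attach two integers $\nu\le\kappa$ to each pair $(\sigma,r)$. The first is the saturation order. It is the order that the Strang--Fix theory predicts, and it never exceeds $3$. The second is the exact order along subsequences, and it is the order for the typical continuous function in the sense of Baire category. For the logistic function and every $r\geq2$ we already have $\nu=1$ and $\kappa\ge2$.

Our main result concerns the largest value $\kappa_r$ of $\kappa$ over the sigmoidal functions of \cite{KTA} with rapidly decreasing tails. For the Kantorovich operators, $\kappa_1=1$. One might expect $\kappa_r\le r$, since the Steklov mean has order $r$. We prove instead that $\kappa_r$ is finite for every $r$ and that
\begin{equation}\label{main}
\log\kappa_r\sim C_*\,\theta^{\,r}\qquad(r\to\infty),
\end{equation}
where $C_*\approx0.845$ and $\theta\approx1.166$ are given in \eqref{const}. To our knowledge, no order better than $n^{-1}$ had been recorded for $F_n^r$, and the order along subsequences had not been considered.

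The growth in \eqref{main} comes from a resonance. At the sampling frequency, the alternating terms of the Steklov mean all have the same sign, so a small ripple in $\sigma$ has an exponentially large effect on the samples. The symmetry and concavity of $\sigma$ limit the possible ripples, and this limit determines $C_*$ and $\theta$.

Section \ref{sec:pre} contains the definitions and five lemmas. In Section \ref{sec:main} we find the saturation order and the order along subsequences, and then prove the two halves of \eqref{main}.

\section{Preliminaries}\label{sec:pre}

We write $\widehat g(\xi):=\int_{\mathbb R}g(t)e^{i\xi t}dt$ and $\sinc\xi:=\sin\xi/\xi$. The symbol $O(n^{-\infty})$ means $O(n^{-p})$ for every $p$. We always take $n$ so large that $J_n\ne\emptyset$.

Let $\Sigma_r$ be the set of non-decreasing functions $\sigma:\mathbb R\to\mathbb R$ with $\sigma(-\infty)=0$, $\sigma(+\infty)=1$ and $\sigma(r+2)>\sigma(r)$ such that
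\begin{itemize}
\item[$(S1)$] $\sigma-1/2$ is odd;
\item[$(S2)$] $\sigma\in C^2(\mathbb R)$, and $\sigma$ is concave on $[0,\infty)$;
\item[$(S3)$] $\sigma(x)=O(|x|^{-1-\alpha})$ as $x\to-\infty$, for every $\alpha>0$.
\end{itemize}
These are the assumptions of \cite{KTA}, except that $(S3)$ is required there for only one $\alpha$. The logistic, hyperbolic tangent and error function activations belong to every $\Sigma_r$.

The density $\phi(t)=\phi_\sigma(t):=\frac12[\sigma(t+1)-\sigma(t-1)]$ is even, non-negative and rapidly decreasing. It satisfies $\sum_k\phi(t-k)=1$, and the denominator in \eqref{op} is at least $\phi(r+1)>0$ (see \cite[Lemma 1]{KTA}). On compact subsets of $(a,b)$ this denominator is $1+O(n^{-\infty})$. Consequently,
\begin{equation}\label{trunc}
\frac{\sum_{k\in J_n}v_k\phi(nx-k)}{\sum_{k\in J_n}\phi(nx-k)}=\sum_{k\in\mathbb Z}v_k\phi(nx-k)+O(n^{-\infty})\quad\text{uniformly on }[a,b],
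\end{equation}
whenever the $v_k$ are bounded uniformly in $n$ and, for a fixed $\varepsilon>0$, are constant on each of the ranges $k/n\le a+\varepsilon$ and $k/n\ge b-\varepsilon$.

The function $\psi:=-\sigma''$ is odd and has finite absolute moments of all orders. Moreover $t\psi(t)\ge0$, $\int t\psi(t)\,dt=1$, and
\begin{equation}\label{phihat}
\widehat\phi(\xi)=\frac{\sin\xi}{\xi}\,\widehat{\sigma'}(\xi)=\frac{\sin\xi}{i\xi^2}\,\widehat\psi(\xi).
\end{equation}
In particular, every derivative of $\widehat\phi$ is $O(\xi^{-2})$ at infinity. This justifies the termwise differentiation of the series below.

Let $\tau$ be the mean of $r$ independent random variables uniformly distributed on $[0,1]$, and let $\beta_m$ be the density of $m\tau$. The kernel $K:=\sum_{m=1}^r(-1)^{m-1}\binom rm\beta_m$ is supported in $[0,r]$ and satisfies $\|K\|_1\le2^r$. We have $f_{r,1/n}(k/n)=\int f((k+t)/n)K(t)\,dt$ and
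\begin{equation}\label{Khat}
\widehat K(\xi)=1-\mathbb E(1-e^{i\xi\tau})^r=\sum_{m=1}^r(-1)^{m-1}\binom rm e^{im\xi/2}\sinc^r\frac{m\xi}{2r}.
\end{equation}
It follows that
\begin{equation}\label{sym}
\widehat K(2\pi j)=\widehat K(-2\pi j),\qquad j\in\mathbb Z .
\end{equation}

Put $c_k:=(K*\phi)(k)$. The Steklov mean at $k/n$ of a network $\sum_\ell v_\ell\phi(nx-\ell)$ equals $\sum_\ell c_{\ell-k}v_\ell$. (For point samples, the analogous matrix is used in \cite{AR} to study iterates.) By the Poisson formula, the symbol of this matrix is
\begin{equation}\label{S}
S(\xi)=S[\sigma](\xi):=\sum_{k\in\mathbb Z}c_ke^{ik\xi}=\sum_{j\in\mathbb Z}\widehat K(\xi+2\pi j)\,\widehat\phi(\xi+2\pi j).
\end{equation}
By \eqref{phihat}, $S(0)=1$ and $S(\pi)=0$.

\begin{definition}
Let $\sigma\in\Sigma_r$. We denote by $\nu=\nu(\sigma,r)$ the largest integer such that, as $\xi\to0$,
\[
\widehat K(\xi)\widehat\phi(\xi)=1+O(\xi^\nu)\qquad\text{and}\qquad\widehat\phi(\xi+2\pi j)=O(\xi^\nu)\quad\text{for all }j\neq0 .
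\]
We denote by $\kappa=\kappa(\sigma,r)$ the order of the zero of $1-S$ at the origin, and we put $\kappa_r:=\sup_{\sigma\in\Sigma_r}\kappa(\sigma,r)$.
\end{definition}

\begin{lemma}\label{L1}
Let $\sigma\in\Sigma_r$.
\begin{enumerate}
\item[$(i)$] We have $1\le\nu\le\kappa$. If $\kappa>\nu$, then $\widehat\phi^{(\nu)}(2\pi j)\ne0$ for some $j\ne0$.
\item[$(ii)$] We have $\kappa=1$ if $r=1$, and $\kappa\ge2$ if $r\ge2$.
\item[$(iii)$] The maximum of $\nu$ over $\Sigma_r$ is $3$ for $r=2$, and $2$ for $r\ge3$. For the logistic function, $\nu=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities in $(i)$ follow from \eqref{phihat} and \eqref{S}. If no such $j$ exists, then $S=\widehat K\widehat\phi+O(\xi^{\nu+1})$, and $\kappa=\nu$ by the maximality of $\nu$.

Next, $S'(0)=\widehat K'(0)+\sum_j\widehat K(2\pi j)\widehat\phi'(2\pi j)$. The sum vanishes by \eqref{sym}, because $\widehat\phi'$ is odd. Since $\widehat K'(0)\ne0$ exactly when $r=1$, we get $(ii)$.

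For $r\ge3$ we have $\widehat K=1+O(\xi^3)$ and $\widehat\phi''(0)<0$, so $\nu\le2$. For $r=2$ we have $\widehat K=1+\frac7{24}\xi^2+\frac{3i}{16}\xi^3+O(\xi^4)$ and $\widehat\phi$ is even, so $\nu\le3$. Both bounds are attained when $\widehat{\sigma'}(\xi)=\sinc^2(\xi/2)e^{-\xi^2/24}$. Indeed, this $\sigma'$ is positive, even and log-concave, and $\widehat\phi=1-\frac7{24}\xi^2+O(\xi^4)$ has triple zeros at $2\pi j$, $j\neq0$. For the logistic function, $\widehat{\sigma'}(\xi)=\pi\xi/\sinh\pi\xi$ has no real zeros.
\end{proof}

The next lemma tests the error against smooth functions, a classical device of saturation theory (see \cite{DV}).

\begin{lemma}\label{L2}
Let $\sigma\in\Sigma_r$, $f\in C[a,b]$, and let $g\in C_c^\infty(a,b)$ be complex-valued.
\begin{enumerate}
\item[$(i)$] If $\kappa<\infty$ and $\liminf n^\kappa E_n(f)=0$, then $\int fg^{(\kappa)}=0$.
\item[$(ii)$] If $\kappa>\nu$, there are an integer $j\ne0$ and a constant $\gamma\ne0$, independent of $f$ and $g$, such that
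\[
n^\nu\int_a^bf(x)g(x)e^{2\pi ijnx}dx=\gamma\int_a^bfg^{(\nu)}+O(n^\nu E_n(f))+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_k:=f_{r,1/n}(k/n)$ for $k\in J_n$, and $u_k:=0$ otherwise. Then $u_k=f(k/n)+o(1)$ uniformly on $J_n$, and on compact subsets of $(a,b)$
\begin{equation}\label{rep}
f(x)=\sum_\ell u_\ell\,\phi(nx-\ell)+O(E_n(f))+O(n^{-\infty}).
\end{equation}
We take the Steklov mean of \eqref{rep} at $k/n$, multiply by $g(k/n)/n$ and sum over $k$. This gives
\[
\frac1n\sum_\ell u_\ell\Big[\sum_kc_k\,g\Big(\frac{\ell-k}n\Big)-g\Big(\frac\ell n\Big)\Big]=O(E_n(f))+O(n^{-\infty}).
\]
By Taylor's formula and the definition of $\kappa$, the bracket equals $\gamma_0n^{-\kappa}g^{(\kappa)}(\ell/n)+O(n^{-\kappa-1})$ with $\gamma_0\ne0$. Multiplying by $n^\kappa$ and passing to a subsequence, we obtain $(i)$.

For $(ii)$, take $j$ from Lemma \ref{L1}$(i)$. The first non-zero moment of $\phi(t)e^{2\pi ijt}$ has order $\nu$. Hence
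\[
\int\phi(nx-\ell)g(x)e^{2\pi ijnx}dx=\gamma n^{-\nu-1}g^{(\nu)}(\ell/n)+O(n^{-\nu-2})
\]
with $\gamma\neq0$. It remains to integrate \eqref{rep} against $g(x)e^{2\pi ijnx}$.
\end{proof}

\begin{lemma}\label{L3}
Let $f\in C[a,b]$ be a piecewise polynomial of degree less than $\nu$, with finitely many pieces. If $\liminf n^\nu E_n(f)=0$, then $f$ is constant.
\end{lemma}

\begin{proof}
We may assume that $\nu\in\{2,3\}$, so that $r\ge2$. We work along a subsequence on which $E_n(f)=o(n^{-\nu})$.

Suppose that $x_0\in(a,b)$ is a knot. Near $x_0$ we have $f=c(x-x_0)_+^d+f_1$, where $c\ne0$, $1\le d<\nu$ and $f_1^{(d)}$ is Lipschitz. Taking forward differences in \eqref{rep}, we get for each fixed $t$
\[
n^d\Delta_{1/n}^{d+1}f(x_0+t/n)=\sum_\ell n^d(\Delta^{d+1}u)_\ell\,\phi(t+nx_0-\ell)+o(1).
\]
The coefficients on the right are $O(1)$ for $|\ell-nx_0|\le r+3$, and $O(1/n)$ for the other $\ell$ with $\ell/n$ near $x_0$. The remaining terms contribute $O(n^{-\infty})$. Along a further subsequence, the right side therefore tends to a finite linear combination of translates of $\phi$, which is of class $C^2$. The left side tends to a non-zero multiple of a B-spline of degree $d\le2$, which is not. Hence $f$ is a polynomial of degree at most $2$.

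Now $F_n^r(f;b)-f(b)$ is a weighted average of the numbers
\[
-f'(b)\frac{nb-k}{n}+\frac{f''(b)}{2n^2}\Big((nb-k)^2+\int t^2K(t)\,dt\Big),\qquad k\in J_n .
\]
Here $nb-k\ge2$, and the weighted average of $(nb-k)^2$ is bounded. Thus $f'(b)=0$. If $f''(b)\ne0$, then $\nu=3$, $r=2$ and $\int t^2K=-7/12$. This gives $E_n(f)\ge|f''(b)|n^{-2}$, a contradiction.
\end{proof}

We now describe $\widehat K$ near the points $2\pi j$. For $r\ge2$, put
\[
W_m:=\binom rm\sinc^r\frac{\pi m}r,\qquad A:=\sum_{m=1}^{r-1}W_m=-\widehat K(2\pi),\qquad\bar m:=\frac1A\sum_{m=1}^{r-1}mW_m ,
\]
and define the entire functions
\[
V_j(\xi):=\frac{\widehat K(\xi+2\pi j)-\widehat K(-\xi-2\pi j)}{i\xi},\qquad
Q_j(\xi):=\frac{\widehat K(\xi+2\pi j)+\widehat K(-\xi-2\pi j)}2-\frac{V_j(\xi)}{\bar m}.
\]
By \eqref{Khat},
\begin{equation}\label{VQ}
\begin{aligned}
V_j(\xi)&=\sum_{m=1}^r(-1)^{m-1+mj}\binom rm\,m\sinc\frac{m\xi}2\,\sinc^r\frac{m(\xi+2\pi j)}{2r},\\
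Q_j(\xi)&=\sum_{m=1}^r(-1)^{m-1+mj}\binom rm\Big[\cos\frac{m\xi}2-\frac m{\bar m}\sinc\frac{m\xi}2\Big]\sinc^r\frac{m(\xi+2\pi j)}{2r}.
\end{aligned}
\end{equation}
These functions are real on $\mathbb R$, and replacing $j$ by $-j$ amounts to replacing $\xi$ by $-\xi$. We have $Q_0(0)=1$, and the choice of $\bar m$ gives $Q_1(0)=0$.

For $0<s<1$, let
\[
H(s):=-s\log s-(1-s)\log(1-s),\qquad h(s):=H(s)+\log\sinc\pi s,\qquad\delta(s):=\frac{\pi s\cot\pi s-1}{2\pi}.
\]
Then $h''<0$ and $\delta'<0$, and $h$ has a unique maximum point $s_*\approx0.2768$. The constants in \eqref{main} are
\begin{equation}\label{const}
\theta:=e^{h(s_*)/3},\qquad C_*:=\frac{\pi^2}2\left(\frac{|\delta'(s_*)|}{2\pi^2\,s_*^{3/2}(1-s_*)^{1/2}\,|h''(s_*)|^{3/2}}\right)^{1/3}.
\end{equation}
Their decimal values are not used in the proofs.

\begin{lemma}\label{L4}
Define the real number $L=L_r$ by $Q_1'(0)=-2\pi^2L^3$. As $r\to\infty$, the following hold uniformly for complex $|\xi|\le1/r$.
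\begin{enumerate}
\item[$(i)$] $\frac{\pi^2}2L\sim C_*\theta^r$ and $A\asymp L^3$. Moreover, $e^{0.15r}\le L\le2^{r/3}$ for large $r$.
\item[$(ii)$] $Q_0(\xi)=1+O(|\xi|)$ and $V_0(\xi)=O(|\xi|^2)$.
\item[$(iii)$] $Q_1(\xi)=-2\pi^2L^3\xi\,(1+O(r^3|\xi|))$ and $V_1(\xi)=-A\bar m\,(1+O(r^2|\xi|))$.
\item[$(iv)$] $|Q_j(\xi)|+|V_j(\xi)|=O(e^{0.28r})$, uniformly for $|j|\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=m/r$. We have $W_m\le e^{rh(s)}$, and Stirling's formula gives $W_m\sim e^{rh(s)}(2\pi rs(1-s))^{-1/2}$ uniformly near $s_*$. By Laplace's method,
\[
A\sim\theta^{3r}\big(s_*(1-s_*)|h''(s_*)|\big)^{-1/2}.
\]
Moreover, under the weights $W_m/A$ the variable $\sqrt r(s-s_*)$ converges, with all its moments, to a centred normal law of variance $1/|h''(s_*)|$. Hence $\bar m\sim s_*r$, and \eqref{VQ} gives
\[
Q_1'(0)=\frac r{\bar m}\sum_{m=1}^{r-1}W_m(m-\bar m)\,\delta(m/r)\sim\frac{A\,\delta'(s_*)}{s_*|h''(s_*)|}.
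\]
Since $0.45<h(1/4)\le h(s_*)<\log2$, this proves $(i)$. Part $(ii)$ follows from $|\widehat K(\xi)-1|\le(2|\xi|)^r$.

We have $\binom rm\le e^{rH(s)}$ and $|\sinc'\zeta|\le\frac12e^{|\im\zeta|}$. So the $m$-th term of $Q_j$ in \eqref{VQ} is at most a constant times
\[
\big(e^{H(s)}|\sinc\pi js|+2/r\big)^r ,
\]
and the same bound multiplied by $r$ holds for $V_j$. For $j=1$ this gives $Q_1=O(rA)$ and $V_1=O(r^2A)$ on the disc. Cauchy's estimates then yield $(iii)$.

Let $|j|\ge2$. If $|j|s\ge1$, then $e^{H(s)}|\sinc\pi js|\le2/\pi$. Otherwise $\sinc\pi js\le e^{-2\pi^2s^2/3}$. Since $H(s)\le\log(1+e^{-2})+2s$, we then get
\[
H(s)+\log\sinc\pi js\le\log(1+e^{-2})+\frac3{2\pi^2}<0.279 .
\]
This proves $(iv)$.
\end{proof}

The last lemma shows that a small perturbation of $\sigma$ can produce a prescribed change of the symbol. We regard $2\pi$-periodic functions of $\xi$ also as functions of $z=e^{i\xi}$, and put
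\[
\Big\|\sum_kg_kz^k\Big\|_\lambda:=\sup_k|g_k|e^{\lambda|k|}.
\]
The map $\sigma\mapsto S[\sigma]$ is linear, and we apply it also to Schwartz functions $w$. For these,
\begin{equation}\label{Sw}
S[w]=\tfrac12(z^{-1}-z)Z_w,\qquad Z_w:=\sum_k(K*w)(k)z^k=\sum_j\widehat K(\xi+2\pi j)\widehat w(\xi+2\pi j).
\end{equation}
If $w$ is odd, then $Z_w$ vanishes at $z=1$ by \eqref{sym}. In that case $S[w]$ vanishes to second order at $\xi=0$, and it vanishes at $\xi=\pi$.

\begin{lemma}\label{L5}
There is $r_0$ such that the following holds for all $r\ge r_0$ and $0<\lambda\le1$. Let $R$ have real Fourier coefficients, and suppose that $\|R\|_\lambda<\infty$ and $R(0)=R'(0)=R(\pi)=0$. Then there is a real odd Schwartz function $w$ such that $S[w]=R$ and
\[
|w^{(p)}(t)|\le r^{-9}\lambda^{-5}\|R\|_\lambda\,e^{-\lambda|t|},\qquad t\in\mathbb R,\quad 0\le p\le3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a frequency at which one term of \eqref{Khat} dominates.} Let $\Omega$ be the strip $|\im\zeta|\le2$. Fix $m\in\{23,25\}$, choose $\omega\in4\pi\mathbb N$ with $\omega^2\sim(12/m)\,r\log r$, and put
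\[
\Gamma:=\binom rm\sinc^r\frac{m\omega}{2r}=r^{m/2+o(1)} .
\]
Let $\zeta\in\Omega$ and $|\re\zeta|\ge\omega/2$. For indices $\ell>r^{2/3}$ we have $\sinc(\ell\zeta/2r)=o(1)$, so these terms contribute $o(1)$ to \eqref{Khat}. For $\ell\le r^{2/3}$ we use the inequality
\[
|\sinc(x+iy)|\le e^{-\min(x^2,1)/6}(1+2|y|),\qquad|y|\le1 .
\]
The terms for which the minimum equals $1$ again contribute $o(1)$. Each remaining term has modulus at most
\[
\frac{e^{3\ell}}{\ell!}\,r^{\ell-\gamma\ell^2},\qquad\text{where }\gamma:=\frac{(\re\zeta)^2}{24\,r\log r}.
\]
Hence $|\widehat K(\zeta)|\le r^{O(1)}$ in this region. If $\gamma\to1/(2m)$, then $\max_{\ell\ne m}(\ell-\gamma\ell^2)\to\frac m2-\frac1{2m}$, so the terms with $\ell\neq m$ contribute $o(\Gamma)$. Expanding $\log\sinc$ in the $m$-th term, we find
\[
\widehat K(\zeta\pm\omega)=\Gamma\big(e^{im\zeta/2}+o(1)\big)\qquad\text{uniformly for }\zeta\in\Omega,\ |\zeta|\le r^{1/4}.
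\]
Finally, $|\widehat K|\le e^{O(r)}$ on all of $\Omega$.

\emph{Step 2: two building blocks.} Let $v(t):=te^{-\beta t^2}$. Then $\sum_kv(k-\frac12)z^k=(z-1)\Theta(z)$, where
\[
\Theta(z):=\sum_{k\ge1}v(k-\tfrac12)\sum_{|\ell|<k}z^\ell=\Theta(1/z).
\]
We fix $\beta$ so large that the term $k=1$ dominates, so that $\Theta$ has no zeros for $\xi\in\Omega$. For the odd function $w_m(t):=\Gamma^{-1}v(t)\cos\omega t$ we have, uniformly on $\Omega$ as $r\to\infty$,
\[
Z_{w_m}=\frac1{2\Gamma}\sum_\pm\sum_{\zeta\in\xi+2\pi\mathbb Z}\widehat K(\zeta\pm\omega)\widehat v(\zeta)\longrightarrow\sum_{\zeta\in\xi+2\pi\mathbb Z}e^{im\zeta/2}\widehat v(\zeta)=z^{(m-1)/2}(z-1)\Theta(z).
\]
Indeed, $\widehat v(\zeta)=O(e^{-c|\zeta|^2})$ on $\Omega$. By Step 1, the terms with $r^{1/4}<|\zeta|\le\omega/2$ contribute at most $r^{O(1)}e^{-c\sqrt r}$, and those with $|\zeta|>\omega/2$ at most $e^{O(r)-c\omega^2/4}$. Both bounds tend to $0$.

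The function $Y_m:=Z_{w_m}/(z-1)$ is holomorphic, and by the maximum principle it tends to $z^{(m-1)/2}\Theta$. Put
\[
[Y,Z]:=\frac{Y(z)Z(1/z)-Y(1/z)Z(z)}{z^{-1}-z},
\]
which is invariant under $z\mapsto1/z$. Again by the maximum principle, $[Y_{23},Y_{25}]\to\Theta^2$ uniformly on $\Omega$. So for $r\ge r_0$ the functions $Y_{23}$, $Y_{25}$ and $1/[Y_{23},Y_{25}]$ are holomorphic and uniformly bounded on $\Omega$.

\emph{Step 3: solving the equation.} Let $Y:=2R/((z^{-1}-z)(z-1))$. Cramer's rule gives $Y=G_{23}Y_{23}+G_{25}Y_{25}$, where
\[
G_{23}:=\frac{[Y,Y_{25}]}{[Y_{23},Y_{25}]},\qquad G_{25}:=\frac{[Y_{23},Y]}{[Y_{23},Y_{25}]} .
\]
Multiplication by one of the bounded functions of Step 2 increases $\|\cdot\|_\lambda$ by at most a constant factor. If $\sum_k g_k=0$, the coefficients of $(1-z)^{-1}\sum_k g_kz^k$ are $\sum_{\ell\le k}g_\ell=-\sum_{\ell>k}g_\ell$. So this division costs a factor $C/\lambda$, and the same holds for division by $1+z$. Five such divisions occur, whence $\|G_m\|_\lambda\le C\lambda^{-5}\|R\|_\lambda$.

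The coefficients $g_{m,k}$ of $G_m$ are real and even in $k$. Therefore
\[
w(t):=\sum_{m\in\{23,25\}}\sum_kg_{m,k}\,w_m(t-k)
\]
is real and odd, and $Z_w=(z-1)Y$. By \eqref{Sw}, $S[w]=R$. The required bound follows, since $|w_m^{(p)}(t)|\le C\omega^3\Gamma^{-1}e^{-2|t|}$ for $p\le3$, and $\omega^3\Gamma^{-1}\le r^{-10+o(1)}$.
\end{proof}

\section{Main Results}\label{sec:main}

Let $\mathcal C$ be the set of functions in $C^\infty[a,b]$ that are constant near each endpoint. It is dense in $C[a,b]$, and we extend its members to $\mathbb R$ by constants. We begin with the saturation order. Part $(i)$ below is the usual Strang--Fix argument (cf. \cite{SF,KS}).

\begin{theorem}\label{T1}
Let $r\ge1$, $\sigma\in\Sigma_r$ and $f\in C[a,b]$.
\begin{enumerate}
\item[$(i)$] If $f\in\mathcal C$, then $E_n(f)=O(n^{-\nu})$.
\item[$(ii)$] If $E_n(f)=o(n^{-\nu})$, then $f$ is constant.
\item[$(iii)$] If $f\in C^\nu[a,b]$ and $\liminf n^\nu E_n(f)=0$, then $f$ is constant.
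\end{enumerate}
In particular, the best saturation order over $\Sigma_r$ is $n^{-1}$ for $r=1$, $n^{-3}$ for $r=2$, and $n^{-2}$ for $r\ge3$.
\end{theorem}

\begin{proof}
By the Poisson formula,
\[
\sum_k\phi(t-k)\int e^{i\xi(k+s-t)}K(s)\,ds=\widehat K(\xi)\sum_j\widehat\phi(\xi+2\pi j)e^{2\pi ijt}=1+O(\xi^\nu).
\]
So the series $\sum_{k\in\mathbb Z}f_{r,1/n}(k/n)\phi(nx-k)$ reproduces polynomials of degree less than $\nu$. Taylor's formula and \eqref{trunc} give $(i)$.

If $\kappa=\nu$, then $(ii)$ and $(iii)$ follow from Lemmas \ref{L2}$(i)$ and \ref{L3}. Let $\kappa>\nu$. In case $(ii)$, Lemma \ref{L2}$(ii)$ gives
\[
\lim_{n\to\infty}n^\nu\int fge^{2\pi ijnx}dx=\gamma\int fg^{(\nu)}.
\]
Replacing $g$ by $ge^{2\pi ijx}$ shifts $n$ by one in the integral, and so does not change the limit. Hence $(1-e^{2\pi ijx})f^{(\nu)}=0$ in the sense of distributions. Thus $f^{(\nu)}$ has finite support, and Lemma \ref{L3} applies.

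In case $(iii)$, the left side in Lemma \ref{L2}$(ii)$ tends to $0$ by the Riemann--Lebesgue lemma. Hence $f^{(\nu)}=0$, and Lemma \ref{L3} applies again. The last assertion follows from Lemma \ref{L1}.
\end{proof}

Without smoothness, part $(iii)$ fails whenever $\kappa>\nu$. The next theorem gives the correct exponent. Its statement uses the finiteness of $\kappa$, which is proved independently in Theorem \ref{T3}.

\begin{theorem}\label{T2}
Let $r\ge1$, $\sigma\in\Sigma_r$ and $\kappa=\kappa(\sigma,r)$.
\begin{enumerate}
\item[$(i)$] If $f\in C[a,b]$ and $\liminf n^\kappa E_n(f)=0$, then $f$ is constant.
\item[$(ii)$] For every positive sequence $\rho_n\to\infty$, the functions $f$ with
\[
\liminf_{n\to\infty}\frac{n^\kappa E_n(f)}{\rho_n}=0
\]
form a dense $G_\delta$ subset of $C[a,b]$.
\end{enumerate}
\end{theorem}

\begin{proof}
In $(i)$, $f$ is a polynomial by Lemma \ref{L2}$(i)$. Since $\kappa\ge\nu$, it is constant by Theorem \ref{T1}$(iii)$.

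For $(ii)$, let $g\in\mathcal C$ and put
\[
g_n(x):=\frac{\sum_{k\in J_n}g(k/n)\phi(nx-k)}{\sum_{k\in J_n}\phi(nx-k)} .
\]
By \eqref{trunc}, $g_n\to g$ uniformly, and for $k\in J_n$ the Steklov mean of $g_n$ at $k/n$ equals
\[
\sum_\ell c_\ell\,g\Big(\frac{k+\ell}n\Big)+O(n^{-\infty})=g\Big(\frac kn\Big)+O(n^{-\kappa}),
\]
uniformly in $k$. Since $F_n^r$ forms convex combinations of these means, $E_n(g_n)=O(n^{-\kappa})$. Therefore each of the open sets
\[
\bigcup_{n\ge m}\{f\in C[a,b]:\ n^\kappa E_n(f)<\rho_n/m\},\qquad m\in\mathbb N,
\]
is dense. Their intersection is the set in $(ii)$, and Baire's theorem completes the proof.
\end{proof}

\begin{remark}
Suppose that $K$ is replaced by a compactly supported probability measure, as for the classical and the Kantorovich NN operators. Then $c_k\ge0$, and $S(\pi)=0$ forces $\sum_k k^2c_k>0$. Hence $\kappa\le2$. The large orders found below depend on the alternating signs of the Steklov mean.
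\end{remark}

We now bound $\kappa$ independently of $\sigma$. The concavity of $\sigma$ turns the vanishing moments of $(c_k)$ into bounds for its absolute moments. We then conclude by a finite-order form of quasi-analyticity, in the spirit of Bang \cite{B}. We derive it from the two-constants theorem in order to obtain the sharp constant.

\begin{theorem}\label{T3}
For every $r$ we have $\kappa_r<\infty$. Moreover, $\limsup_{r\to\infty}\theta^{-r}\log\kappa_r\le C_*$.
\end{theorem}

\begin{proof}
By Lemma \ref{L1} we may take $r\ge2$. Let $\sigma\in\Sigma_r$, and let $d\ge1$ be an integer with $2d+1<\kappa$. We have to bound $d$. Throughout, $C$ denotes absolute constants.

\emph{Step 1: an identity for $\psi$.} Since $\widehat\phi$ is even, \eqref{S} gives
\[
\sum_jQ_j(\xi)\widehat\phi(\xi+2\pi j)=\frac{S(\xi)+S(-\xi)}2-\frac{S(\xi)-S(-\xi)}{i\xi\bar m}=1+O(\xi^{2d+1}).
\]
Multiplying by $i\xi$ and using \eqref{phihat}, we obtain, for real $\xi\to0$,
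\begin{equation}\label{ident}
\int\psi(t)e^{i\xi t}\Psi(\xi,t)\,dt=i\xi+O(\xi^{2d+2}),
\end{equation}
where
\[
\Psi(\xi,t):=\xi\sin\xi\sum_j\frac{Q_j(\xi)e^{2\pi ijt}}{(\xi+2\pi j)^2}=\sum_{\ell\ge0}\Psi_\ell(t)(i\xi)^\ell,\qquad\Psi_0=1 .
\]
The function $\Psi$ does not depend on $\sigma$. For complex $|\xi|\le1/r$ and $j\ne0$, \eqref{VQ} gives $|Q_j(\xi)|\le Cr^22^r/|j|$. So $\Psi$ is bounded there and $|\partial_t\Psi|\le C2^r$, whence $\|\Psi_\ell'\|_\infty\le C2^rr^\ell$. We choose $0<\lambda\le1/(2r)$ such that
\[
\vartheta:=\sum_{\ell\ge1}\|\Psi_\ell\|_\infty\lambda^\ell<1 .
\]
Every sufficiently small $\lambda$ has this property.

\emph{Step 2: absolute moments.} Comparing Taylor coefficients in \eqref{ident}, we get
\begin{equation}\label{coef}
\sum_{\ell+p=m}\int\psi(t)\Psi_\ell(t)\frac{t^p}{p!}\,dt=\begin{cases}1,&m=1,\\0,&2\le m\le2d+1.\end{cases}
\end{equation}
Let $\mu_p:=\int|\psi(t)||t|^p\,dt/p!$, and let $X$ be the sum of $\lambda^p\mu_p$ over odd $p\le2d+1$. The corresponding sum over even $p$ with $2\le p\le2d$ is at most $X$, because $\sum_{p=0}^{2d+1}(-u)^p/p!\le e^{-u}\le1$ for $u\ge0$.

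We multiply \eqref{coef} by $\lambda^m$ and sum over odd $m\le2d+1$. Since $t\psi(t)\ge0$, the terms with $\ell=0$ add up to $X$. For a fixed $\ell\ge1$ all the indices $p$ have the same parity, so the terms with $p\ge1$ contribute at most $\lambda^\ell\|\Psi_\ell\|_\infty X$ in modulus. The term with $p=0$ is at most $\lambda^\ell\|\Psi_\ell'\|_\infty$, because $\int\psi=0$ and $\mu_1=1$. Thus
\[
X\le\vartheta X+C2^r .
\]

Let $\mathcal E(u):=\sum_{p=0}^{2d}u^p/p!$, so that $\mathcal E(u+1)\le e\,\mathcal E(u)$ for $u\geq0$. We have $\phi(k-s)=\frac12\int_{|t-k+s|<1}\sigma'(t)\,dt$ and $\lambda(r+1)\le1$. Hence, for $0\le s\le r$,
\[
\sum_k\phi(k-s)\mathcal E(\lambda|k|)\le e\int\sigma'(t)\mathcal E(\lambda|t|)\,dt=e\sum_{p=0}^{2d}\lambda^p\mu_{p+1}\le\frac{2eX}\lambda .
\]
Integrating against $|K(s)|$, we obtain
\begin{equation}\label{M}
\sum_k|c_k|\,\mathcal E(\lambda|k|)\le M:=\frac{C4^r}{\lambda(1-\vartheta)} .
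\end{equation}
Note that $M\ge1$, and that $M$ depends neither on $\sigma$ nor on $d$.

\emph{Step 3: from $0$ to $\pi$.} Consider the trigonometric polynomial
\[
G(\xi):=1-\sum_{\lambda|k|\le d}c_ke^{ik\xi}.
\]
For $0\le u\le d$ we have $e^u\le2\mathcal E(u)$, by Markov's inequality for the Poisson distribution. So \eqref{M} gives $|G|\le3M$ in the strip $|\im\xi|\le\lambda$. It also gives $|G-(1-S)|\le2Me^{-d}$ on $\mathbb R$, since $\mathcal E(u)\ge e^d/2$ for $u\ge d$. By Taylor's formula and \eqref{M}, $|1-S(\xi)|\le M(|\xi|/\lambda)^{2d}$ on $\mathbb R$. Recalling that $S(\pi)=0$, we conclude that
\[
|G|\le3Me^{-d}\quad\text{on }[-\lambda/2,\lambda/2],\qquad|G(\pi)|\ge1-2Me^{-d}.
\]

The function
\[
\Lambda(\zeta):=\int_{-1/2}^{1/2}\log\Big|\coth\frac{\pi(\zeta-s)}4\Big|\,ds
\]
is bounded, continuous and non-negative on $|\im\zeta|\le1$. It vanishes on the boundary lines and is harmonic off $[-\frac12,\frac12]$. Also $\Lambda(x)\ge2e^{-\pi x/2}$ for $x\ge1$. The function $\log(|G(\xi)|/3M)+d\,\Lambda(\xi/\lambda)/\sup\Lambda$ is subharmonic and bounded above in the strip slit along $[-\lambda/2,\lambda/2]$, and it is non-positive on the boundary. Hence it is non-positive at $\xi=\pi$. With an absolute constant $c_0\in(0,1]$, this gives $1\le5M\exp(-c_0d\,e^{-\pi^2/(2\lambda)})$, that is,
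\[
d\le c_0^{-1}e^{\pi^2/(2\lambda)}\log5M .
\]
Therefore
\begin{equation}\label{upper}
\kappa_r\le3+2c_0^{-1}e^{\pi^2/(2\lambda)}\log5M<\infty .
\end{equation}

\emph{Step 4: the choice of $\lambda$ for large $r$.} By Lemma \ref{L4}, uniformly in $t$ and $|\xi|\le1/r$,
\[
\Psi(\xi,t)=1+(iL\xi)^3\sin2\pi t+O\big(|\xi|+e^{0.28r}|\xi|^2+r^3L^3|\xi|^4\big).
\]
Fix $0<q<1$ and take $\lambda=q/L$. Since $L\ge e^{0.15r}$, the remainder is $o(1)$ on the circle $|\xi|=2\lambda$. Cauchy's estimates give $\vartheta=q^3+o(1)$. So this $\lambda$ is admissible for large $r$, and $\log M=O(r)$. By \eqref{upper},
\[
\log\kappa_r\le\frac{\pi^2L}{2q}+O(\log r).
\]
We conclude by Lemma \ref{L4}$(i)$, letting $q\to1$.
\end{proof}

Finally, we construct sigmoidal functions that attain this bound.

\begin{theorem}\label{T4}
We have $\log\kappa_r\sim C_*\theta^r$ as $r\to\infty$. More precisely, let $c<C_*$ and let $r$ be sufficiently large. Then there is a strictly increasing $\sigma\in\Sigma_r\cap C^\infty(\mathbb R)$ with exponentially decreasing tails such that $\kappa(\sigma,r)>\exp(c\,\theta^r)$. For this $\sigma$, the typical $f\in C[a,b]$ satisfies
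\[
\|F_n^rf-f\|_\infty\le n^{-\exp(c\,\theta^r)}\qquad\text{for infinitely many }n .
\]
\end{theorem}

\begin{proof}
By Theorems \ref{T2} and \ref{T3}, it suffices to construct $\sigma$. Fix $q,\varepsilon\in(0,1)$ and put $\lambda:=1/(qL)$. All estimates below are for $r\to\infty$, and the constants may depend on $q$ and $\varepsilon$.

\emph{Step 1: a concave tail that the samples do not see.} Put $\xi_0:=-i\lambda$. Let $y_0:=1$, $y_j:=(-iq^3)^j$ for $j\ge2$, and $y_{-j}:=\overline{y_j}$. We determine $y_1\in\mathbb C$ from the equations
\begin{equation}\label{null}
\sum_j\frac{y_jV_j(\xi_0)}{(\xi_0+2\pi j)^2}=0,\qquad\sum_j\frac{y_jQ_j(\xi_0)}{(\xi_0+2\pi j)^2}=0 .
\end{equation}
The terms with indices $j$ and $-j$ are conjugate, so these are two real linear equations for $y_1$. Divide the first by $A\bar m$ and multiply the second by $\lambda^2$. By Lemma \ref{L4}, they take the form
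\[
\re\big[(1+o(1))\,y_1\big]=o(1),\qquad q^{-3}\re\big[(1+o(1))\,iy_1\big]=1+o(1),
\]
where the $o(1)$ terms do not depend on $y_1$. Hence there is a solution $y_1=-iq^3+o(1)$. The function $y(t):=\sum_jy_je^{-2\pi ijt}$ differs by $o(1)$ from a translate of the Poisson kernel with parameter $q^3$. So $y\ge c_q>0$ for large $r$.

For $t\ge1$, define the real function
\[
w_0(t):=\sum_j\frac{y_j\,e^{-i(\xi_0+2\pi j)t}}{(\xi_0+2\pi j)^2},\qquad\text{so that}\quad-w_0''(t)=e^{-\lambda t}y(t)\ge c_qe^{-\lambda t}.
\]
On $[0,1]$ we multiply the same expression by a fixed smooth cutoff, equal to $0$ near $0$ and to $1$ near $1$. We then extend $w_0$ as an odd function. It is a Schwartz function, and its derivatives of order at most $3$ are $O(\lambda^{-2}e^{-\lambda|t|})$.

For integers $k\ge r+1$ (upper signs) and $k\le-1$ (lower signs),
\[
(K*w_0)(k)=\pm e^{-\lambda|k|}\sum_j\frac{y_j\widehat K(\pm(\xi_0+2\pi j))}{(\xi_0+2\pi j)^2}=0 .
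\]
The last equality follows from \eqref{null}, because $\widehat K(\pm(\xi+2\pi j))=Q_j(\xi)+(\bar m^{-1}\pm i\xi/2)V_j(\xi)$. Thus $S[w_0]$ is a trigonometric polynomial of degree at most $r+1$, and
\begin{equation}\label{w0}
\|S[w_0]\|_{1/r}=O(2^r\lambda^{-2})=O(4^r).
\end{equation}

\emph{Step 2: the main part of $\sigma$.} Let $\sigma_0(t):=(1+e^{-t/r})^{-1}$. For some $c_1>0$,
\begin{equation}\label{s0}
-\sigma_0''(t)\ge c_1r^{-3}\min(t,1)\,e^{-t/r},\qquad t\ge0 .
\end{equation}
Its density $\phi_0$ is holomorphic and $O(e^{-|\re t|/r})$ in the strip $|\im t|\le r$. The difference $(K*\phi_0)(k)-\phi_0(k)$ is, up to sign, an average of $r$-th differences of $\phi_0$ with steps at most $1$. It is therefore bounded by $\max_{[k-r,k]}|\phi_0^{(r)}|$, which is $O(r!\,r^{-r}e^{-|k|/r})$ by Cauchy's estimates. Hence
\begin{equation}\label{Ss0}
\|S[\sigma_0]\|_{1/r}=O(1).
\end{equation}

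\emph{Step 3: the target symbol.} Fix an integer $D$ with $\cos^{2D}(\varepsilon/4)\le1/100$. Put $N:=\lfloor e^{\pi(\pi-2\varepsilon)/(2\lambda)}\rfloor$ and
\[
P(\xi):=\sin^{2Dr}\frac\xi2,\qquad B_0(\xi):=\prod_{j\in\mathbb Z}\tanh^{2N}\frac{\pi(\xi+2\pi j)}{4\lambda},\qquad B:=\frac{B_0}{B_0(\pi)} .
\]
These functions are even, $2\pi$-periodic and real on $\mathbb R$. In the strip $|\im\xi|\le\lambda$ they are holomorphic, with $|B_0|\le1$ and $P=O(1)$.

On the part of the strip where $|\re\xi|\le\pi-\varepsilon$, we have $|P|\le100^{-r}$. On the part where $|\re\xi-\pi|\le\varepsilon$, we have
\[
|1-B_0(\xi)|\le N\sum_j\Big|1-\tanh^2\frac{\pi(\xi+2\pi j)}{4\lambda}\Big|=O\big(Ne^{-\pi(\pi-\varepsilon)/(2\lambda)}\big)=O\big(e^{-\pi\varepsilon/(2\lambda)}\big),
\]
which is $O(100^{-r})$. Hence $P(1-B)=O(100^{-r})$ in the whole strip. Define
\[
R_1:=1-P-S[\sigma_0]-5^{-r}S[w_0],\qquad R_2:=P(1-B).
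\]
The bound just proved gives $\|R_2\|_\lambda=O(100^{-r})$. By \eqref{w0}, \eqref{Ss0} and $\|P\|_{1/r}\le e^D$, we have $\|R_1\|_{1/r}=O(1)$. Both functions have real Fourier coefficients, vanish to second order at $0$, and vanish at $\pi$. For $R_1$, this uses Lemma \ref{L1}$(ii)$ and the observation after \eqref{Sw}.

\emph{Step 4: the sigmoidal function.} We apply Lemma \ref{L5} to $R_1$ with the parameter $1/r$, and to $R_2$ with the parameter $\lambda$. Since $\lambda^{-5}\le4^r$, we obtain odd functions $w_1,w_2$ with $S[w_1]=R_1$, $S[w_2]=R_2$ and
\[
w_1^{(p)}(t)=O(r^{-4}e^{-|t|/r}),\qquad w_2^{(p)}(t)=O(25^{-r}e^{-\lambda|t|}),\qquad0\le p\le3 .
\]
We define
\[
\sigma:=\sigma_0+w_1+5^{-r}w_0+w_2 .
\]
This function is smooth, satisfies $(S1)$, and tends exponentially to $0$ at $-\infty$ and to $1$ at $+\infty$.

We check that $\sigma''<0$ on $(0,\infty)$ for large $r$. On $(0,1]$, the second derivatives of the three added terms are $O(r^{-4}t)$, because they vanish at $0$. So they are dominated by \eqref{s0}. On $[1,\infty)$, \eqref{s0} dominates $w_1''$, while $-5^{-r}w_0''\ge c_q5^{-r}e^{-\lambda t}$ dominates $w_2''$. Since $\sigma'$ is even and tends to $0$ at infinity, it follows that $\sigma'>0$. Thus $\sigma\in\Sigma_r$.

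By linearity, $S[\sigma]=1-PB$. Hence $\kappa(\sigma,r)=2N+2Dr$, and Lemma \ref{L4}$(i)$ gives
\[
\log\kappa(\sigma,r)\ge\frac{\pi(\pi-2\varepsilon)}2\,qL\sim q\Big(1-\frac{2\varepsilon}\pi\Big)C_*\theta^r .
\]
It remains to choose $q$ and $\varepsilon$ so that $q(1-2\varepsilon/\pi)C_*>c$.
\end{proof}

\begin{remark}
The residual set in Theorem \ref{T4} depends on $\sigma$ and $r$, and the subsequence depends on $f$. By Theorem \ref{T1}$(iii)$, for large $r$ this set contains no non-constant function of class $C^2$. Thus, along suitable subsequences, these operators approximate the typical continuous function far better than any non-constant smooth one.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AD} T. Acar, B. R. Draganov, A strong converse inequality for generalized sampling operators, Ann. Funct. Anal., 13 (2022), 36.

\bibitem{AR} A.-M. Acu, I. Ra\c sa, Neural network operators, shape properties, iteration and associated Markov chains, arXiv:2611.36527 (2026).

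\bibitem{B} T. Bang, The theory of metric spaces applied to infinitely differentiable functions, Math. Scand., 1 (1953), 137--152.

\bibitem{BBSV} C. Bardaro, P. L. Butzer, R. L. Stens and G. Vinti, Kantorovich-type generalized sampling series in the setting of Orlicz spaces, Sampl. Theory Signal Image Process., 6(1) (2007), 29--52.

\bibitem{BS} P. L. Butzer, R. L. Stens, Linear prediction by samples from the past, in: Advanced Topics in Shannon Sampling and Interpolation Theory, Springer, New York (1993), 157--183.

\bibitem{CC} M. Cantarini, D. Costarelli, Simultaneous approximation by neural network operators with applications to Voronovskaja formulas, Math. Nachr., 298 (2025).

\bibitem{C1} D. Costarelli, Convergence and high order of approximation by Steklov sampling operators, Banach J. Math. Anal., 18 (2024), 70.

\bibitem{C2} D. Costarelli, Best approximation and inverse results for neural network operators, Results Math., 79 (2024).

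\bibitem{CS1} D. Costarelli, R. Spigler, Approximation results for neural network operators activated by sigmoidal functions, Neural Networks, 44 (2013), 101--106.

\bibitem{CS2} D. Costarelli, R. Spigler, Convergence of a family of neural network operators of the Kantorovich type, J. Approx. Theory, 185 (2014), 80--90.

\bibitem{CV1} D. Costarelli, G. Vinti, Saturation classes for max-product neural network operators activated by sigmoidal functions, Results Math., 72 (2017).

\bibitem{CV2} D. Costarelli, G. Vinti, Voronovskaja type theorems and high-order convergence neural network operators with sigmoidal functions, Mediterr. J. Math., 17 (2020), 77.

\bibitem{DV} R. A. DeVore, The Approximation of Continuous Functions by Positive Linear Operators, Lecture Notes in Math., 293, Springer, Berlin (1972).

\bibitem{KTA} \c S. N. Karaman, M. Turgay and T. Acar, Approximation by Steklov neural network operators, arXiv:2410.01426 (2024).

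\bibitem{KS} Yu. Kolomoitsev, M. Skopina, Uniform approximation by multivariate quasi-projection operators, arXiv:2008.06977 (2020).

\bibitem{PS} V. A. Popov, B. Sendov, Modification of the Steklov function, C. R. Acad. Bulg. Sci., 36 (1983), 315--317.

\bibitem{SF} G. Strang, G. Fix, A Fourier analysis of the finite element variational method, in: Constructive Aspects of Functional Analysis, Cremonese, Rome (1973), 793--840.

\end{thebibliography}
\end{document}
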